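# What does cross validation select? The truncation level in tail-robust estimation of factor-adjusted vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dijk and Cho (2025) estimate factor-adjusted vector autoregressive (VAR) models from truncated data. They choose the truncation level by cross validation against untruncated autocovariances, and we determine what this rule selects. For $p$ series of length $n$, driven by shocks with tail index $\alpha\in(2,4)$, the criterion is exactly constant over a range of levels running from order $n^{1/\alpha}$ to order $(np)^{1/\alpha}$, so the outcome is decided by tie-breaking. The smallest minimiser is determined by two of the series, has a Fréchet-type limit, and is within a logarithmic factor of the theoretically tuned error. The largest minimiser is no better in order than using no truncation. On an equally spaced grid of fixed size, the VAR estimator can be inconsistent for every value of its penalty. When the tail indices differ across series, no function of the cross validation curve adapts to them, whereas a rule based on order statistics does.

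**Keywords:** Cross validation, extreme values, heavy tail, high-dimensional time series, truncation

## 1 Introduction

Large economic and financial panels combine strong co-movements with occasional extreme observations. Factor-adjusted VAR models (Barigozzi, Cho and Owens, 2024) address the first feature, and truncation addresses the second (Ke et al., 2019; Wang and Tsay, 2023). Dijk and Cho (2025), henceforth DC, combine the two. With $2+2\epsilon$ moments, they bound the max-norm error of the truncated sample autocovariances by $(\log(p)\log^2(n)/n)^{\epsilon/(1+\epsilon)}$, and deduce rates for the VAR parameters.

Their truncation level depends on the unknown $\epsilon$, so in practice they select it by cross validation (CV). The truncated autocovariances from each half of the sample are compared, in max norm, with the untruncated ones from the other half. The rule performs well in their experiments, and its lag-zero version has been adopted by Zhang, Barigozzi and Cho (2026, Appendix E.1). Yet its validation target is the very estimator that truncation is meant to replace, and that estimator need not be consistent. We ask what the rule selects, and why it works when it does.

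To our knowledge, the criterion has not been analysed before. Bickel and Levina (2008) justify sample splitting for covariance thresholding, in Frobenius norm and for Gaussian data. For heavy tails, Ke et al. (2019) tune by an estimating equation, He and Yan (2026) cross-fit a clipping radius for whole vectors, and Xu et al. (2026) cross validate against a trimmed reference matrix. The closest probabilistic work is by Davis, Mikosch and Pfaffel (2016) and Heiny and Mikosch (2017), who show that heavy-tailed sample covariance matrices are governed by the largest squared shocks. We use their idea, together with the description of the extremes of moving averages by Davis and Resnick (1985).

We show that the rule does not balance bias against variance. Each half of the sample singles out one series, and the criterion decreases until that series is no longer truncated in the other half. It then stays flat. Its smallest minimiser is therefore a maximum of $n$ ordinary observations, which has the right power of $n$ when the series share a tail index $\alpha$. The table gives the resulting orders of magnitude.

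| Choice of level | Size of the level | Max-norm error |
|---|---|---|
| Theoretical | $(n/\log p)^{1/\alpha}$ | at most $(\log(p)/n)^{1-2/\alpha}$ |
| Smallest CV minimiser | $n^{1/\alpha}$, with a random limit | $n^{2/\alpha-1}\log p$, up to a factor $\log\log p$ |
| Largest CV minimiser | $(np)^{1/\alpha}$ | at least $(np)^{2/\alpha}/n$ |
| No truncation | $\infty$ | $(np)^{2/\alpha}/n$ |

The second row is a guarantee for the rule. The same mechanism also leads to failures on coarse grids and under unequal tail indices.

Sections 2 and 3 describe the model and the procedure, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $[x]_u=\mathrm{sign}(x)(|x|\wedge u)$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$ or $p$. For positive $Y_n$, we write $Y_n\gtrsim_P y_n$ if $y_n/Y_n=O_P(1)$, and $Y_n\asymp_P y_n$ if also $Y_n=O_P(y_n)$.

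## 2 Factor-adjusted vector autoregressive model

We observe $\mathbf X_t\in\mathbb R^p$, $1\le t\le n$, where

$$
\mathbf X_t=\boldsymbol\Lambda\mathbf F_t+\boldsymbol\xi_t,\qquad \boldsymbol\xi_t=\sum_{\ell=1}^d\mathbf A_\ell\boldsymbol\xi_{t-\ell}+\boldsymbol\Sigma^{1/2}(v_{1t},\dots,v_{pt})^\top .
$$

The order $d$ and the number of factors $r\ge0$ are fixed. The VAR is stable, and $\mathbf F_t$ is a causal linear process in further shocks $v_{p+1,t},\dots,v_{p+r,t}$. Hence

$$
X_{it}=\sum_{j=1}^{p+r}\sum_{k\ge0}b_{ijk}\,v_{j,t-k}. \tag{1}
$$

We write $\boldsymbol\Gamma(h)=\mathbb E(\mathbf X_t\mathbf X_{t-h}^\top)$.

**Assumption 1.** The shocks are independent, symmetric and continuously distributed, with unit variance. Those with $j\le p$ share one fixed law, and those with $j>p$ share another. For some $\alpha\in(2,4)$, we have $x^\alpha\,\mathbb P(|v_{jt}|>x)\to c_j<\infty$ as $x\to\infty$, with $c_j>0$ for $j\le p$.

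The factors may thus be light-tailed, or as heavy-tailed as the idiosyncratic component.

**Assumption 2.** There are constants $M\ge2$ and $\rho\in(0,1)$ such that:

(i) $\sum_j|b_{ijk}|\le M\rho^k$ and $|b_{ii0}|\ge1/M$ for all $i$ and $k$.

(ii) With $w_{ij}=\sum_kb_{ijk}^2$, we have $w_{jj}-\max_{i\ne j}w_{ij}\ge1/M$ for all but $o(p)$ of the indices $j\le p$.

Part (ii) says that an idiosyncratic shock moves its own series more than any other.

*Remark 2.1.* Assumption 2 covers the banded design of DC, where $\boldsymbol\Sigma=\mathbf I$ and $\mathbf A_1$ has diagonal $0.5$ and adjacent entries $\pm0.4$. Here $\|\mathbf A_1^k\|_\infty\le\sqrt{2k+1}\,(0.89)^{k/2}$, which gives (i). For the bi-infinite version of the matrix, Parseval's identity gives $\sum_iw_{ij}=(0.75\cdot0.11)^{-1/2}<3.49$. Since $w_{jj}\ge1.25$ and $w_{j+l,j}=w_{j-l,j}$, every other $w_{ij}$ is below $1.12$. Thus (ii) holds away from the boundary.

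Let $\widehat\sigma_i$ be the scale estimate used for series $i$.

**Assumption 3.** We have $n^{1/M}\le p\le n^M$, and $\max_i|\widehat\sigma_i-\sigma_i|=o_P(1)$ for some constants $\sigma_i\in[2/M,M/2]$.

*Remark 2.2.* DC use the median absolute deviation (MAD). It satisfies the scale condition if $v_{1t}$ has a bounded, positive and continuous density. In that case the densities of the $X_{it}$ are bounded above, and bounded below on compact sets, uniformly in $i$. Their empirical distribution functions are uniformly consistent: cut (1) at lag $\log^2n$, split each series into i.i.d. subsequences, and apply the Dvoretzky–Kiefer–Wolfowitz inequality.

## 3 Methodology

### 3.1 Data truncation and VAR parameter estimation

Let $n=2m$, and set $\mathcal I_0=\{1,\dots,n\}$, $\mathcal I_1=\{1,\dots,m\}$ and $\mathcal I_2=\{m+1,\dots,n\}$. For $\tau\in(0,\infty]$, put $X_{it}(\tau)=[X_{it}]_{\widehat\sigma_i\tau}$ and

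$$
\widehat{\boldsymbol\Gamma}_f(\tau,h)=\frac1{|\mathcal I_f|-h}\sum_{t,\,t-h\in\mathcal I_f}\mathbf X_t(\tau)\mathbf X_{t-h}(\tau)^\top,\qquad 
\mathcal L_f(\tau)=\max_{0\le h\le d}\big|\widehat{\boldsymbol\Gamma}_f(\tau,h)-\boldsymbol\Gamma(h)\big|_\infty .
$$

The full-sample error $\mathcal L=\mathcal L_0$ is the input to all subsequent bounds in DC (see their Remark 4.1).

We need their VAR estimator only for $r=0$ and $d=1$. It is then any solution of

$$
\widehat{\mathbf A}(\tau,\lambda)\in\operatorname*{argmin}_{\mathbf A}\ \frac1{n-1}\sum_{t=2}^n\big|\mathbf X_t(\tau)-\mathbf A\mathbf X_{t-1}(\tau)\big|_2^2+\lambda\sum_{i,j}|A_{ij}|. \tag{2}
$$

### 3.2 Tuning parameter selection

For $f\in\{1,2\}$, let $f'=3-f$ index the other half. The criterion in Section 3.3 of DC is

$$
\mathrm{CV}(\tau)=\max_{0\le h\le d}\ \sum_{f=1}^2\big|\widehat{\boldsymbol\Gamma}_f(\infty,h)-\widehat{\boldsymbol\Gamma}_{f'}(\tau,h)\big|_\infty .
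$$

It is minimised over an equally spaced grid $\mathcal G=\{\tau_1<\dots<\tau_J\}$, where $\tau_1$ and $\tau_J$ are the median and the maximum of all the $|X_{it}|/\widehat\sigma_i$. DC take $J=60$. We denote the smallest minimiser on $\mathcal G$ by $\widehat\tau$.

## 4 Theoretical results

Two scales recur below:

$$
\tau_*=(n/\log p)^{1/\alpha}\qquad\text{and}\qquad a=(np)^{1/\alpha}.
$$

For $f\in\{1,2\}$, let $j_f$ maximise $\widehat\Gamma_{f,ii}(\infty,0)-\Gamma_{ii}(0)$ over $i$. It is the series whose variance is most overestimated on $\mathcal I_f$. Define

$$
\tau_-=\max_{f=1,2}\ \max_{t\in\mathcal I_{f'}}\frac{|X_{j_ft}|}{\widehat\sigma_{j_f}},\qquad 
g(\tau)=\frac1m\sum_{f=1}^2\Big\{\sum_{t\in\mathcal I_f}X_{j_ft}^2-\sum_{t\in\mathcal I_{f'}}X_{j_ft}(\tau)^2\Big\}.
$$

The function $g$ decreases strictly on $(0,\tau_-]$ and is constant afterwards.

**Proposition 1.** *Suppose that Assumptions 1–3 hold.*

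*(i) Let $\delta_n\to0$ be arbitrary. W.h.p., $\mathrm{CV}(\tau)=g(\tau)$ for all $\tau\in[\tau_*,\delta_na]$, the smallest global minimiser of $\mathrm{CV}$ is $\tau_-$, and every point of $[\tau_-,\delta_na]$ is a global minimiser.*

*(ii) Let $\vartheta_i=\sigma_i^{-\alpha}\sum_jc_j\max_k|b_{ijk}|^\alpha$, which is bounded away from zero and infinity. Then*

$$
\frac{\vartheta_{j_1}+\vartheta_{j_2}}2\cdot\frac n{\tau_-^\alpha}\ \xrightarrow{\ d\ }\ \mathrm{Exp}(1).
$$

*Remark 4.1.* The identity in (i) has no remainder term, so the ties are exact. For i.i.d. entries, (ii) says that the expected number of observations truncated in a fresh series of length $n$ is asymptotically standard exponential, whatever $p$ and $\alpha$ are. At the theoretical level $\tau_*$, this number is of order $\log p$.

The next result shows that the tied levels differ greatly in accuracy.

**Proposition 2.** *Suppose that Assumptions 1–3 hold.*

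*(i) W.h.p., $\mathcal L(\tau)\le C\{\tau^{2-\alpha}+\tau^2\log(p)/n\}$ for all $\tau\ge1$. Also, $\tau_J\asymp_Pa$ and $\mathcal L(\infty)\asymp_Pa^2/n$.*

*(ii) W.h.p., $\mathcal L(\tau)\ge c\tau^2/n$ for all $\tau\in[\tau_-,\tau_J]$, and*

$$
c\,\frac{\tau_-^2\log p}{n\log\log p}\ \le\ \mathcal L(\tau_-)\ \le\ C\,\frac{\tau_-^2\log p}n .
$$

*(iii) If $J\to\infty$, then w.h.p. $\widehat\tau$ is the first grid point not below $\tau_-$, and*

$$
\widehat\tau\asymp_Pn^{1/\alpha}\big(1+p^{1/\alpha}/J\big).
$$

*If $J\ge2$ is fixed, then $\min_{\tau\in\mathcal G}\mathcal L(\tau)\gtrsim_P1\wedge(a^2/n)$.*

*Remark 4.2.* If $J\ge cp^{1/\alpha}$ and ties are broken downwards, then $\mathcal L(\widehat\tau)=O_P(n^{2/\alpha-1}\log p)$. This is smaller than the bound of DC for every admissible $\epsilon$, that is, whenever $2+2\epsilon<\alpha$, and it requires no knowledge of $\alpha$. The error still exceeds $\mathcal L(\tau_*)$ by a factor of order at least $(\log p)^{2/\alpha}/\log\log p$. The main simulations in DC have $p^{1/\alpha}<15$ and $J=60$, which is on the favourable side of (iii). The ratio $p^{1/\alpha}/60$ reaches one at about $p=5{,}000$ when $\alpha=2.1$.

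On a fixed grid, the loss of accuracy can carry over to the VAR parameters.

**Proposition 3.** *Let $r=0$, $d=1$ and $\boldsymbol\Sigma=\mathbf I$, and let the only non-zero entry of $\mathbf A_1$ be $A_{12}=1/2$. Take standardised Student $t_\alpha$ shocks, $\alpha\in(2,4)$, and MAD scaling. Suppose that $p\le n^M$ and $p/n^{(\alpha-1)/2}\to\infty$, and fix $J\ge3$. Then*

$$
\liminf_{n\to\infty}\mathbb P(\widehat\tau=\tau_2)\ge\frac{(J-1)^\alpha-1}{(J-1)^\alpha+1}.
$$

*Moreover, w.h.p. $\|\widehat{\mathbf A}(\tau,\lambda)-\mathbf A_1\|_\infty\ge1/2$ simultaneously for all $\tau\ge\tau_2$ and $\lambda>0$.*

For $J=60$, the lower bound on the probability exceeds $0.999$. The cross-validated estimator is then no better than the zero matrix, and the growth condition allows $p=n$ when $\alpha<3$. The statement concerns a penalty common to all rows, as in (2) and in the theory of DC.

A finer grid removes this problem. The next one cannot be removed by processing the CV curve differently.

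**Proposition 4.** *Let $2<\nu<\alpha<4$, $p\le n^M$ and $p/n^{\alpha/2-1}\to\infty$, and use MAD scaling. Under $\mathbb P_0$, let all $X_{it}$ be independent standardised $t_\alpha$ variables. Under $\mathbb P_1$, replace the first series by independent standardised $t_\nu$ variables.*

*The two samples can be coupled so that w.h.p. their CV curves coincide on all of $(0,\infty]$. For any $\widetilde\tau$ that depends on the data only through this curve,*

$$
\mathbb P_0\big(\mathcal L(\widetilde\tau)\ge c\,n^{\kappa}\,n^{2/\alpha-1}\big)+\mathbb P_1\big(\mathcal L(\widetilde\tau)\ge c\,n^{\kappa}\,n^{2/\nu-1}\big)\ge1-o(1),
$$

*where $\kappa=2(1-2/\nu)(1/\nu-1/\alpha)>0$.*

By Lemmas A.1 and A.2, suitable levels attain $n^{2/\alpha-1}$ and $n^{2/\nu-1}$, respectively, up to logarithms. Every rule based on the curve therefore loses a power of $n$ in one of the two models.

Adaptation is nevertheless possible. Let $\check\tau_k$ be the smallest level at which every series has fewer than $k$ truncated observations:

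$$
\check\tau_k=\max_{1\le i\le p}\big\{k\text{-th largest of }|X_{i1}|/\widehat\sigma_i,\dots,|X_{in}|/\widehat\sigma_i\big\}.
$$

Truncation at order statistics is well established for independent data (Lugosi and Mendelson, 2021; Kock and Preinerstorfer, 2025). We record that it also works in the full generality of DC.

**Proposition 5.** *Suppose that $1/M\le\widehat\sigma_i\le M$ for all $i$ w.h.p., and that $n,p\to\infty$.*

*(i) Assume only the conditions of Proposition 1 in DC, which give uniformly bounded $(2+2\epsilon)$-th moments and geometric strong mixing for each pair of series. There is a constant $C_0$, depending only on the mixing rate, such that $k=\lceil C_0\log(p)\log^2(n)\rceil=o(n)$ gives*

$$
\mathcal L(\check\tau_k)=O_P\big((k/n)^{\epsilon/(1+\epsilon)}\big).
$$

*Here $\boldsymbol\Gamma(h)$ is averaged over time, as in DC, if the data are not stationary.*

*(ii) Under Assumptions 1–3, there is a constant $C_0$, depending only on $\rho$, such that $k=\lceil C_0\log p\rceil$ gives $\mathcal L(\check\tau_k)\le C(\log(p)/n)^{1-2/\alpha}$ w.h.p. The same holds under $\mathbb P_1$, with $\nu$ in place of $\alpha$.*

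## 5 Conclusions

Max-norm cross validation against untruncated autocovariances acts as an extreme value statistic. It uses one half of the sample to pick a series, and the other half to measure the maximum of that series. This is nearly as good as theoretical tuning when the series share a tail index, the grid is fine and ties are broken downwards. Dropping any one of these conditions can cost a power of $n$.

Our description of the curve assumes independent, symmetric shocks with Pareto-type tails. Its form under light tails, or under common volatility, remains open.

## A Proofs

We work on the event that all $\widehat\sigma_i\in[1/M,M]$. Set

$$
B=\frac M{1-\rho},\qquad L=\lceil\log^2n\rceil,\qquad R(u)=u^{2-\alpha}+\frac{u^2\log p}n .
$$

Let $\beta_{ij}=\sum_k|b_{ijk}|$ and $\gamma_{ij}=\max_k|b_{ijk}|$, so that $\sum_j\gamma_{ij}\le\sum_j\beta_{ij}\le B$. We call $j$ the *column* and $s$ the *date* of the shock $v_{js}$. Every shock satisfies $\mathbb P(|v|>x)\le Cx^{-\alpha}$. Hence, for $l=1,2$,

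$$
\mathbb E|v|^l\mathbb I_{\{|v|>x\}}\le Cx^{l-\alpha},\qquad \mathbb Ev^4\mathbb I_{\{|v|\le x\}}\le Cx^{4-\alpha},\qquad \mathbb E\max_j|v_{js}|\le Cp^{1/\alpha}. \tag{A.1}
$$

Let $\widehat{\mathbf G}_f(u,h)$ and $E_f(u)$ be the versions of $\widehat{\boldsymbol\Gamma}_f$ and $\mathcal L_f$ in which every series is truncated at the same level $u$.

*Splitting at $u$* means writing $v=v'+v''$ with $v'=v\,\mathbb I_{\{|v|\le u/B\}}$, and accordingly $X=X'+X''$ in (1). Then $|X'_{it}|\le u$, so

$$
\big|[X_{it}]_{\bar u}-X'_{it}\big|\le2\bar u\wedge|X''_{it}|\qquad\text{for all }\bar u\ge u. \tag{A.2}
$$

Finally, let $\mathcal I_f^\circ$ be $\mathcal I_f$ without its last $L$ dates, and put $W_j=\max_iw_{ij}\in[M^{-2},B^2]$ for $j\le p$. Define

$$
H_f=\max\{W_jv_{js}^2:\ j\le p,\ s\in\mathcal I_f^\circ\},
$$

and let $(j_f^*,s_f^*)$ be the maximiser. For each $\delta>0$, a union bound over dates gives

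$$
\max_j\mathbb P(j_f^*=j,\ H_f\ge\delta a^2)\le C_\delta/p. \tag{A.3}
$$

### A.1 Proof of Proposition 1

The lemmas used here are proved in Section A.1.1. By Lemma A.3(b), $j_f=j_f^*$ w.h.p.

*Part (ii).* Let $X^L$ be (1) restricted to lags $k<L$. By (A.1),

$$
\mathbb E\max_{i,\,1\le t\le n}|X_{it}-X^L_{it}|\le Cn\rho^Lp^{1/\alpha}\to0 .
$$

Define $V_f(i)=\max\{\gamma_{ij}|v_{js}|:j\le p+r,\ s\in\mathcal I_f^\circ\}$. The index $j_f^*$ is independent of $V_{f'}(\cdot)$ and of $X^L$ on $\mathcal I_{f'}$, because they involve disjoint sets of dates. Applying Lemma A.4 conditionally on $j_f^*$ gives

$$
\max_{t\in\mathcal I_{f'}}|X_{j_ft}|=V_{f'}(j_f^*)+o_P(n^{1/\alpha}). \tag{A.4}
$$

Now condition on $\mathcal H=\sigma(j_f^*,s_f^*,H_f:f=1,2)$, and suppose that $H_1\wedge H_2\ge\delta a^2$. By Lemma A.3(b), this event has probability arbitrarily close to one for small $\delta$.

Given $\mathcal H$, the shocks other than the two maximisers remain independent. Those with $j\le p$ and $s\in\mathcal I_f^\circ$ are conditioned on $W_jv_{js}^2<H_f$, an event of probability at least $1-C_\delta/(np)$.

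Fix $f$, put $i=j_{f'}^*$, and let $x$ range over a compact subset of $(0,\infty)$. Consider the events

$$
\{\gamma_{ij}|v_{js}|>\sigma_ixn^{1/\alpha}\},\qquad j\le p+r,\quad s\in\mathcal I_f^\circ,\quad (j,s)\ne(j_f^*,s_f^*).
$$

Their unconditional probabilities are at most $C\gamma_{ij}^\alpha/n$, and they sum to $\vartheta_ix^{-\alpha}/2+o(1)$, uniformly in $i$ and $x$. Conditioning changes each probability by at most

$$
C_\delta\,(\gamma_{ij}^\alpha\wedge p^{-1})/n\le C_\delta\,\gamma_{ij}\,p^{1/\alpha-1}/n,
$$

and these changes sum to $o(1)$.

The maximiser itself contributes $\gamma_{ij_f^*}O_P(a)$ to $V_f(i)$. Since $i$ is independent of $(j_f^*,H_f)$, (A.3) and $\sum_j\gamma_{ij}\le B$ give $\gamma_{ij_f^*}=O_P(1/p)$. This contribution is $O_P(a/p)=o_P(n^{1/\alpha})$. Therefore, uniformly in $x$,

$$
\mathbb P\Big(\max_fV_{f'}(j_f^*)/\sigma_{j_f^*}\le xn^{1/\alpha}\ \Big|\ \mathcal H\Big)=\exp\big\{-\tfrac12(\vartheta_{j_1^*}+\vartheta_{j_2^*})x^{-\alpha}\big\}+o_P(1).
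$$

Together with (A.4) and Assumption 3, this proves (ii). In particular, $\tau_-\asymp_Pn^{1/\alpha}$.

*Part (i).* We may assume that $\delta_n\ge1/\log p$. Keeping only the lag $h=0$ and the entries $(j_f,j_f)$ shows that $\mathrm{CV}\ge g$ everywhere.

By Lemma A.3(c), uniformly over entries, lags and $\tau\in[\tau_*,\delta_na]$,

$$
\widehat{\boldsymbol\Gamma}_f(\infty,h)-\widehat{\boldsymbol\Gamma}_{f'}(\tau,h)=\widehat{\boldsymbol\Gamma}_f(\infty,h)-\boldsymbol\Gamma(h)+o_P(a^2/n).
$$

The remainder is smaller than the gap in Lemma A.3(b). So w.h.p., for both $f$ and all such $\tau$, the entry of largest modulus across all lags is $(j_f,j_f)$ at lag zero, and it is positive. Hence $\mathrm{CV}=g$ on this interval.

By (ii), the interval contains $\tau_-$ w.h.p. The claims about minimisers now follow from $\mathrm{CV}\ge g$ and the shape of $g$. ∎

#### A.1.1 Preliminary results for Proposition 1

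**Lemma A.1.** *If $\underline u\le\widehat\sigma_i\tau\le\bar u$ for all $i$, and $m\ge2d$, then $\mathcal L_f(\tau)\le3E_f(\underline u)+2E_f(\bar u)$.*

*Proof.* Let $|x|\ge|y|$. As $u$ passes through the ranges $u<|y|$, $|y|<u<|x|$ and $u>|x|$, the derivative of $|[x]_u[y]_u|$ equals $2u$, $|y|$ and $0$. That of $([x]_u^2+[y]_u^2)/2$ equals $2u$, $u$ and $0$. By monotonicity in each level, for $u,u'\in[\underline u,\bar u]$,

$$
\big|[x]_u[y]_{u'}-[x]_{\underline u}[y]_{\underline u}\big|\le\tfrac12\big([x]_{\bar u}^2-[x]_{\underline u}^2\big)+\tfrac12\big([y]_{\bar u}^2-[y]_{\underline u}^2\big).
$$

Summing over dates gives $|\widehat{\boldsymbol\Gamma}_f(\tau,h)-\widehat{\mathbf G}_f(\underline u,h)|_\infty\le2\{E_f(\bar u)+E_f(\underline u)\}$. ∎

**Lemma A.2.** *Fix $u\ge1/(2M)$ and split at $u$. With probability at least $1-C/p$, the following hold for $f=0,1,2$:*

*(a) The sample autocovariances of $X'$ on $\mathcal I_f$ are within $CR(u)$ of $\boldsymbol\Gamma(h)$ in max norm, for $0\le h\le d$.*

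*(b) $\max_i\sum_{t=1}^n\{1\wedge|X''_{it}|/(2u)\}\le C_\rho(Cnu^{-\alpha}+2\log p)$, where $C_\rho$ depends only on $\rho$.*

*(c) $E_f(u)\le CR(u)$.*

*Of the tail conditions, only the upper bound $\mathbb P(|v|>x)\le Cx^{-\alpha}$ is needed.*

*Proof.* (a) For fixed indices, let $S$ be the centred version of $\sum_tv'_{j,t-k}v'_{j',t-h-k'}$. It splits into at most two sums of independent terms. Each term is bounded by $2u^2$ and has variance at most $Cu^{4-\alpha}$. With $Q=3\log p$, the moment form of Bernstein's inequality gives

$$
(\mathbb E|S|^Q)^{1/Q}\le C\big(\sqrt{Qnu^{4-\alpha}}+Qu^2\big)\le CnR(u).
$$

The centred version of $\sum_tX'_{it}X'_{i',t-h}$ is a linear combination of such sums, with absolute coefficients summing to at most $B^2$. By the Minkowski and Markov inequalities, it exceeds $CnR(u)$ in modulus with probability at most $e^{-Q}=p^{-3}$. A union bound covers all $(i,i',h,f)$. By symmetry and (A.1), the bias is at most $B^2\max_j\mathbb E(v''_{jt})^2\le Cu^{2-\alpha}$.

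(b) Fix $i$, set $\theta=\sqrt\rho$, and let $Y_s=\sum_{j,k}\theta^{-k}|b_{ijk}v''_{js}|/(2u)$. The $Y_s$ are independent, $\mathbb EY_s\le Cu^{-\alpha}$, and $|X''_{it}|/(2u)\le\sum_{s\le t}\theta^{t-s}Y_s$.

For $y\ge0$, we have $\sum_{k\ge0}(1\wedge\theta^ky)\le C_\rho\log(1+y)$. Since $x\mapsto1\wedge x$ is subadditive, the sum in (b) is at most $C_\rho T$, where

$$
T=\sum_{s\le n}\log\big(1+\theta^{(1-s)\vee0}\,Y_s\big).
$$

Independence gives $\mathbb Ee^T\le\exp(Cnu^{-\alpha})$. Markov's inequality and a union bound over $i$ prove (b).

(c) By (A.2),

$$
\big|[X_{it}]_u[X_{i't'}]_u-X'_{it}X'_{i't'}\big|\le u\big(2u\wedge|X''_{it}|\big)+u\big(2u\wedge|X''_{i't'}|\big).
$$

Sum over dates and apply (a) and (b). ∎

**Lemma A.3.** *For $f=0,1,2$:*

*(a) $\max_{i,\,t\in\mathcal I_f}|X_{it}|\asymp_Pa$.*

*(b) We have $H_f\asymp_Pa^2$. Among the entries of $|\mathcal I_f|\{\widehat{\boldsymbol\Gamma}_f(\infty,h)-\boldsymbol\Gamma(h)\}$, $0\le h\le d$, the entry $(j_f^*,j_f^*)$ at lag zero equals $H_f+o_P(a^2)$. All the others are at most $H_f-\Delta_f+o_P(a^2)$ in modulus, uniformly, where $\Delta_f\gtrsim_Pa^2$.*

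*(c) If $\delta_n\to0$, then $\sup_{\tau_*\le\tau\le\delta_na}\mathcal L_f(\tau)=o_P(a^2/n)$.*

*Proof.* Split at $u_0=a/\log p$, noting that $nR(u_0)=o(a^2)$. Call a shock *large* if $v''\ne0$. This has probability at most $C\log^\alpha(p)/(np)$.

Put $\eta=p^{-1/4}$. Call columns $j$ and $j'$ *linked* if they are equal, or if $\beta_{ij}\wedge\beta_{ij'}>\eta$ for some $i$. There are at most $Cp^{3/2}$ linked pairs. By Markov's inequality and union bounds, w.h.p. the large shocks dated in $\mathcal I_f$ satisfy the following:

- There are at most $\log^4p$ of them.
- All have $j\le p$ and $s\in\mathcal I_f^\circ$.
- No two lie in linked columns.

For each $i$, at most one of these shocks $v_{js}$ therefore has $\beta_{ij}>\eta$. If there is one, set $Z_{it}=b_{ij,t-s}v_{js}$ for $t\ge s$. In all other cases, set $Z_{it}=0$.

The largest shock dated in $\mathcal I_f$ is $O_P(a)$. By (A.1) and Assumption 2(i), earlier shocks contribute $O_P(p^{1/\alpha})$ to $\max_i\sum_{t\in\mathcal I_f}|X''_{it}|$. Hence

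$$
\begin{aligned}
\max_i\sum_t|Z_{it}|&=O_P(a),\\
\max_i\sum_{t\in\mathcal I_f}|X''_{it}-Z_{it}|&=O_P\big(\eta a\log^4p+p^{1/\alpha}\big)=o_P(a).
\end{aligned} \tag{A.5}
$$

The part of $Z_{i\cdot}$ beyond $\mathcal I_f$ has absolute sum $O_P(\rho^La)=o_P(1)$. The cross products of $X'$ and $X''$ sum to $O_P(u_0a)=o_P(a^2)$. With Lemma A.2(a), this gives, uniformly in $(i,i',h)$,

$$
|\mathcal I_f|\big\{\widehat\Gamma_{f,ii'}(\infty,h)-\Gamma_{ii'}(h)\big\}=\sum_{t\in\mathbb Z}Z_{it}Z_{i',t-h}+o_P(a^2). \tag{A.6}
$$

Next, let $\widetilde a^{\,\alpha}=c_1|\mathcal I_f|\sum_{j\le p}W_j^{\alpha/2}$, so that $\widetilde a$ is of order $a$. The variables $W_jv_{js}^2/\widetilde a^{\,2}$ defining $H_f$ are independent and individually negligible. The expected number of them exceeding $x$ tends to $x^{-\alpha/2}$. Their two largest values thus converge to the two largest points of a Poisson process with this mean measure. If $H_f'$ denotes the runner-up to $H_f$, it follows that $H_f\asymp_Pa^2$ and $H_f-H_f'\gtrsim_Pa^2$.

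W.h.p., the maximiser is a large shock, and by (A.3) its column satisfies Assumption 2(ii). Then

$$
\sum_tZ_{j_f^*t}^2=H_f,\qquad \max_{i\ne j_f^*}\sum_tZ_{it}^2\le H_f'\vee\Big(1-\frac1{MB^2}\Big)H_f .
$$

The Cauchy–Schwarz inequality now bounds every entry in (A.6) with $(i,i')\ne(j_f^*,j_f^*)$. For the remaining entry at lags $h\ge1$, use

$$
\Big|\sum_kb_{jjk}b_{jj,k+h}\Big|\le w_{jj}-\frac{b_{jj0}^2}2\le\Big(1-\frac1{2M^2B^2}\Big)w_{jj}.
$$

This proves (b). Part (a) follows from (A.5), $|X'_{it}|\le u_0$ and $|Z_{j_f^*s_f^*}|\ge\sqrt{H_f}/(MB)$.

For (c), let $\bar u=u_0\vee M\delta_na$. By (A.2), (A.5) and Lemma A.2(a),

$$
nE_f(\bar u)\le o_P(a^2)+\bar u\,O_P(a)=o_P(a^2).
$$

By Lemma A.2(c), $nE_f(\tau_*/M)=O_P(\tau_*^2\log p)=o_P(a^2)$. Lemma A.1 completes the proof. ∎

**Lemma A.4.** *For $f=1,2$ and every $\delta>0$,*

$$
\max_i\mathbb P\Big(\Big|\max_{t\in\mathcal I_f}|X^L_{it}|-V_f(i)\Big|>\delta n^{1/\alpha}\Big)\to0 .
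$$

*Proof.* Fix $i$, set $z=n^{1/\alpha}/\log^2n$, and *mark* the shocks with $\beta_{ij}|v_{js}|>z$. The unmarked part of $X_{it}^L$ is a sum of independent symmetric terms bounded by $z$, with total variance at most $B^2$. By Bernstein's inequality, its maximum over $t$ is $O_P(z\log n)=o_P(n^{1/\alpha})$.

The expected number of marked shocks per date is at most $Cz^{-\alpha}\le C\log^8(n)/n$. So w.h.p. all marked shocks that affect $X^L$ on $\mathcal I_f$ are dated in $\mathcal I_f^\circ$, and no two of them are within $L$ dates of each other. Their responses are then disjoint and contained in $\mathcal I_f$. The maximum modulus of the marked part differs from $V_f(i)$ by at most $z+\rho^LO_P(a)$. None of these bounds depends on $i$. ∎

### A.2 Proof of Proposition 2

*Part (i).* The claims about $\tau_J$ and $\mathcal L(\infty)$ follow from Lemma A.3 with $f=0$. Apply Lemma A.2(c) at the $O(\log n)$ powers of two between $1/(2M)$ and $2Ma\log n$. Lemma A.1 then gives the bound for all $\tau\in[1,a\log n]$. Beyond this range, $\mathcal L$ is constant w.h.p.

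*Part (ii).* The upper bound follows from (i) and $\tau_-\asymp_Pn^{1/\alpha}$.

Let $N(\tau)=\max_i\#\{t:|X_{it}|\ge\widehat\sigma_i\tau\}$. Compare the diagonal of $\widehat{\boldsymbol\Gamma}_0(\tau,0)$ with that of $\widehat{\mathbf G}_0(\tau_*,0)$. W.h.p., for all $\tau\ge2M\tau_*$,

$$
\begin{aligned}
n\mathcal L(\tau)&\ge\frac{3\tau^2}{4M^2}N(\tau)-nE_0(\tau_*)\\
&\ge\frac{3\tau^2}{4M^2}N(\tau)-Cn^{2/\alpha}(\log p)^{1-2/\alpha}.
\end{aligned} \tag{A.7}
$$

For $n^{1/\alpha}\log p\le\tau\le\tau_J$, the bound $N(\tau)\ge1$ already gives $\mathcal L(\tau)\ge c\tau^2/n$. For smaller $\tau$, we show that

$$
N(n^{1/\alpha}\log p)\ge c\log p/\log\log p\quad\text{w.h.p.} \tag{A.8}
$$

Since $\tau_-\ge n^{1/\alpha}/\log\log p$ w.h.p., (A.7) and (A.8) then give both lower bounds.

Let $z=M^2n^{1/\alpha}\log p$ and $\mu=n\mathbb P(|v_{1t}|>z)$, so that $\mu$ is of order $(\log p)^{-\alpha}$. Let $K=\lfloor\log p/(10\log\log p)\rfloor$. A given column has at least $K$ shocks exceeding $z$ in modulus with probability at least

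$$
\binom nK\Big(\frac\mu n\Big)^K\Big(1-\frac\mu n\Big)^n\ge\frac12\Big(\frac\mu K\Big)^K\ge\frac1{2\sqrt p}.
$$

The columns are independent, so w.h.p. some column $j\le p$ has this property.

Condition on the moduli of all shocks. Reveal their signs in order of date, with column $j$ last at each date. At each of the $K$ dates, $b_{jj0}v_{jt}$ has the same sign as the rest of $X_{jt}$ with conditional probability at least $1/2$. In that case $|X_{jt}|\ge z/M$. The number of such dates dominates a $\mathrm{Binomial}(K,1/2)$ variable, which proves (A.8).

*Part (iii).* Markov's inequality gives $\tau_1=O_P(1)$, so the grid spacing is $\asymp_Pa/J$.

If $J\to\infty$, the first grid point not below $\tau_-$ is $o_P(a)$. By Proposition 1(i), w.h.p. it is a global minimiser and the earlier grid points are not. It is at least $\tau_-\vee\tau_2$, and it exceeds $\tau_-$ by at most one spacing. This gives its order.

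If $J$ is fixed, (ii) gives $\mathcal L(\tau)\gtrsim_Pa^2/n$ at $\tau_2,\dots,\tau_J$. For a constant $K$, on the event $\{\widehat\sigma_1\tau_1\le K\}$,

$$
\mathcal L(\tau_1)\ge3K^2\,\frac{\#\{t:|X_{1t}|\ge2K\}}n-E_0(\tau_*).
$$

By the sign argument above, the fraction is w.h.p. at least $\mathbb P(|v_{1t}|>2MK)/3>0$. Since $E_0(\tau_*)=o_P(1)$, it follows that $\mathcal L(\tau_1)\gtrsim_P1$. ∎

### A.3 Proof of Proposition 3

Assumptions 1–3 hold, and $\sigma_i$ is the same for all $i\ge2$.

*The selected level.* Let $y_f=\sqrt{H_f}$ and $u=(y_1\vee y_2)/(J-1)$. Then $\widehat\sigma_i\tau_2=u\{1+o_P(1)\}$, uniformly over $i\ge2$.

Split at $u_0$ as in Lemma A.3. W.h.p., the large shocks dated $0,\dots,n$ lie in distinct columns $j\ge3$ and are more than one date apart. Truncation at $\tau_2$ then alters only observations that equal a large shock.

As in (A.6), it follows that $m\{\widehat{\boldsymbol\Gamma}_f(\infty,h)-\widehat{\boldsymbol\Gamma}_{f'}(\tau_2,h)\}$ is entrywise $o_P(a^2)$ for $h=1$. For $h=0$, it is within $o_P(a^2)$ of a diagonal matrix. The non-zero entries of that matrix are $v^2$ for the large shocks in $\mathcal I_f$, and $-(v^2\wedge u^2)$ for those in $\mathcal I_{f'}$.

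Fix $\delta>0$. On the event $\{u<(1-\delta)(y_1\wedge y_2)\}$, and outside an event of vanishing probability, we therefore have $\mathrm{CV}(\tau_2)=g(\tau_2)=\min g$. Since $\tau_1<\tau_-$ w.h.p., this means that $\widehat\tau=\tau_2$.

The variable $(y_1/y_2)^\alpha$ converges to a ratio of independent standard exponentials, which lies in $(1/x,x)$ with probability $(x-1)/(x+1)$. Take $x=\{(1-\delta)(J-1)\}^\alpha$ and let $\delta\to0$.

*The Lasso.* Put $D=ap^{1/\alpha}$. The growth condition gives $n=o(D)$. It also gives $p^{1/q}\sqrt n=o(D)$ for some $q\in(2,\alpha)$ close to $\alpha$. By Rosenthal's inequality, whenever $j\ne k$ or $h\ne0$,

$$
\mathbb E\Big|\sum_t\big(|v_{jt}v_{k,t-h}|-\mathbb E|v_{jt}v_{k,t-h}|\big)\Big|^q\le Cn^{q/2}. \tag{A.9}
$$

The maximum of $O(p)$ sums $\sum_t|v_{jt}v_{k,t-h}|$ is thus $O_P(n+p^{1/q}\sqrt n)=o_P(D)$.

Write

$$
S_{jk}=\sum_{t=2}^nX_{j,t-1}(\tau)X_{k,t-1}(\tau),\qquad T_{ji}=\sum_{t=2}^nX_{j,t-1}(\tau)X_{it}(\tau).
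$$

The optimality conditions for (2) are

$$
\Big|T_{ji}-\sum_kS_{jk}\widehat A_{ik}\Big|\le\frac{(n-1)\lambda}2,\quad\text{with equality if }\widehat A_{ij}\ne0. \tag{A.10}
$$

All the bounds below are uniform in $\tau\ge\tau_2$. Truncation decreases moduli, and sums involving only the first two series are $O_P(n)$. So (A.9) gives

$$
|T_{21}|+\max_k|S_{2k}|=o_P(D). \tag{A.11}
$$

Now let $v_{is}$ be the largest shock in modulus with $i\ge3$ and $2\le s\le n$. Let $v_{j,s-1}$ be the largest at the preceding date with $j\notin\{1,2,i\}$. Then $|v_{is}|\asymp_Pa$. Given $v_{is}$, the $p-3$ candidates for the second shock are i.i.d., conditioned to lie below a level much larger than $p^{1/\alpha}$. Hence $|v_{j,s-1}|\asymp_Pp^{1/\alpha}$.

Given the positions and moduli of these two shocks, all other shocks are independent and stochastically no larger in modulus than before. In particular, (A.9) still applies to them.

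In $T_{ji}$, the term $t=s$ has modulus $\gtrsim_PD$, because $\tau_2\asymp_Pa$. The other terms sum to $O_P(n)$. In $\max_k|S_{jk}|$, terms containing $v_{j,s-1}$ are $O_P(p^{2/\alpha})$, the term containing $v_{is}$ is $O_P(a)$, and the rest sum to $o_P(D)$. Hence

$$
|T_{ji}|\gtrsim_PD,\qquad\max_k|S_{jk}|=o_P(D). \tag{A.12}
$$

Suppose that $\|\widehat{\mathbf A}-\mathbf A_1\|_\infty<1/2$. Then $\|\widehat{\mathbf A}\|_\infty<1$ and $\widehat A_{12}\ne0$, so (A.10) gives

$$
|T_{ji}|-\max_k|S_{jk}|\le\frac{(n-1)\lambda}2\le|T_{21}|+\max_k|S_{2k}| .
$$

By (A.11) and (A.12), w.h.p. this fails for every $\tau\ge\tau_2$ and every $\lambda$. ∎

### A.4 Proof of Proposition 4

Use the same series $2,\dots,p$ in both samples, and note that $a^2/n\to\infty$. In each sample, the following bounds hold uniformly in $\tau$.

1. The sample variances of series 1 are $O_P(1)$, and the largest of the others is $O_P(a^2/n)$ by Lemma A.3. By Cauchy–Schwarz, the entries involving series 1 are $O_P(a/\sqrt n)=o_P(a^2/n)$.
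2. By (A.9) and a union bound over pairs, the remaining entries at lags $h\ge1$ are $O_P(1+p^{2/q}/\sqrt n)$. This is $o_P(a^2/n)$ for $q$ close to $\alpha$, since $\alpha<4$ and $p\le n^M$.
3. Among series $2,\dots,p$, let $j$ contain the largest absolute observation in $\mathcal I_f$. The $f$-th norm at lag zero is at least $\widehat\Gamma_{f,jj}(\infty,0)-\widehat\Gamma_{f',jj}(\infty,0)$. This is $\gtrsim_Pa^2/n$, because the second term is $O_P(1)$ by independence of the two halves.

Thus w.h.p. the whole curve is determined by series $2,\dots,p$, which proves the first claim.

Let $\zeta=1/\alpha+\kappa/2$, so that $1/\alpha<\zeta<1/\nu$. Under $\mathbb P_0$, w.h.p. $\tau_-\le n^\zeta\le\tau_J$, and $\mathcal L$ is constant beyond $\tau_J$. Proposition 2(ii) gives, w.h.p.,

$$
\inf_{\tau\ge n^\zeta}\mathcal L(\tau)\ge cn^{2\zeta-1}=cn^{\kappa+2/\alpha-1}.
$$

Under $\mathbb P_1$, every $\tau<n^\zeta$ satisfies $\mathcal L(\tau)\ge1-\widehat G_{0,11}(Mn^\zeta,0)$. The right-hand side has mean at least $cn^{\zeta(2-\nu)}$ and variance at most $Cn^{\zeta(4-\nu)-1}$. Since $\zeta\nu<1$, Chebyshev's inequality gives, w.h.p.,

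$$
\inf_{\tau<n^\zeta}\mathcal L(\tau)\ge cn^{\zeta(2-\nu)}=cn^{\kappa+2/\nu-1}.
$$

Finally, the coupling implies that $\mathbb P_0(\widetilde\tau\ge n^\zeta)+\mathbb P_1(\widetilde\tau<n^\zeta)\to1$. ∎

### A.5 Proof of Proposition 5

Suppose that every series has fewer than $k$ observations exceeding $u$ in modulus. Then $\widehat\sigma_i\check\tau_k\le M^2u$ for all $i$. Truncation at $\check\tau_k$ and at the common level $M^2u$ differ in fewer than $k$ observations per series. Hence

$$
\mathcal L(\check\tau_k)\le E_0(M^2u)+\frac{2kM^4u^2}{n-d}. \tag{A.13}
$$

*Part (i).* Let $\widetilde M$ bound the $(2+2\epsilon)$-th moments, and take $u=(2n\widetilde M/k)^{1/(2+2\epsilon)}$. Then $\mathbb P(|X_{it}|>u)\le k/(2n)$.

We use Theorem 2 of Merlevède, Peligrad and Rio (2009). For centred, geometrically strongly mixing variables with $|Y_t|\le1$, it states that

$$
\mathbb P\Big(\Big|\sum_{t=1}^nY_t\Big|\ge x\Big)\le\exp\Big(-\frac{cx^2}{nV+1+x\log^2n}\Big),
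$$

where $V=\sup_t\{\mathrm{Var}(Y_t)+2\sum_{s>t}|\mathrm{Cov}(Y_t,Y_s)|\}$ and $c$ depends only on the mixing rate.

Apply it to the centred indicators of $\{|X_{it}|>u\}$. Their covariances are bounded both by $k/(2n)$ and by the mixing coefficients, so $nV\le Ck\log n$. Taking $x=k/2$ shows that series $i$ has $k$ or more exceedances with probability at most $\exp(-ck/\log^2n)$. This is at most $p^{-2}$ for large $C_0$, so (A.13) holds w.h.p.

Proposition 1 of DC states that $E_0(u')=O_P((\log(p)\log^2(n)/n)^{\epsilon/(1+\epsilon)})$ for any deterministic $u'$ of order $(n/(\log(p)\log^2(n)))^{1/(2+2\epsilon)}$. It applies with $u'=M^2u$, and the second term in (A.13) has the same order.

*Part (ii).* Split at $K\tau_*$, where $K$ is a large constant, and put $u=3K\tau_*$. If $|X_{it}|>u$, then $|X''_{it}|>2K\tau_*$. By Lemma A.2(b), w.h.p. each series has at most $C_\rho(CK^{-\alpha}+2)\log p\le3C_\rho\log p$ such observations.

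Take $C_0=4C_\rho$, and apply (A.13) and Lemma A.2(c). Only upper bounds on the tails have been used, so the argument also applies under $\mathbb P_1$ with $\nu$ in place of $\alpha$. ∎
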